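# Round-Optimal Value Iteration Methods for Distributed Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers planning in a discounted Markov decision process whose model is spread over several learners connected to a controller. It covers both *partitioned* planning, where learners own different states, and *federated* planning, where the target is an average of local models. With messages the size of a Q-table, value iteration takes about $H=1/(1-\gamma)$ rounds, and it was not known how far a general protocol can improve on this. We settle the question up to polylogarithmic factors. Suppose that each of $N$ state-action pairs is held by $J$ learners, who each upload $B$ bits per held pair per round. We prove that: i) a protocol that reuses a small cache of sampled transitions reaches high accuracy in $\tilde O(1+\sqrt{H/(JB)})$ rounds; and ii) with four or more learners, no protocol does better in the worst case, even at constant relative accuracy and with unlimited broadcasts and computation. The second result follows from a trade-off: $R$ rounds require $\tilde\Omega(NH/R)$ uploaded bits.

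## I. Introduction

Planning in a Markov decision process (MDP) means computing a near-optimal policy from a model of the environment. It is the computational core of model-based reinforcement learning (RL). Often no single machine has the model. In distributed dynamic programming, the states are divided among processors [1]. In federated RL, each learner has its own data or environment, and the goal is to solve the averaged MDP [2], [3].

Standard methods for both settings repeatedly exchange tables of values. Their number of rounds grows at least linearly with the effective horizon $H$. For federated Q-learning with intermittent communication, this growth is necessary for any speedup [4]. That bound concerns one class of updates, whereas a general protocol may send samples, sketches, or any other function of its data. This leaves the following question: *with table-sized messages, how many rounds does distributed planning require?*

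### A. Our contributions

We show that the answer for a partitioned model is $\tilde\Theta(\sqrt H)$. For an average of $M$ local models, it is $\tilde\Theta(1+\sqrt{H/M})$.

The upper bound is attained by a protocol that we call Cached-Sample Value Iteration (CSVI). Its dependence on the accuracy is polylogarithmic. The lower bound applies to all randomized protocols and is, to our knowledge, the first such bound for this model that is polynomial in $H$. Together, the two results also determine the total communication needed for each round budget between polylogarithmic and $\sqrt{H/J}$.

### B. Related work

**Distributed and federated RL.** Salgia and Chi [4] prove a $\tilde\Theta(H)$ round complexity for a class of federated Q-learning algorithms. Shihab [5] bounds the rounds of distributed dynamic programming by distances in a communication graph, with unbounded messages. On a star network, such distance arguments give only a constant.

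**Sampling-based planning.** Variance-reduced value iteration combines exact products with sampled corrections [6]. The method of [7] solves a horizon-$K$ problem with polylogarithmically many exact products and $\tilde O(K^2)$ samples per pair. Jin, Karmarkar, Sidford and Wang [8] reduce a long horizon to a sequence of short ones and reuse samples across the subproblems. Read as a protocol, these results give $\tilde O(H^{2/3})$ rounds for a partitioned model, the best earlier bound that we know.

CSVI follows the reuse principle of [8], implemented by the random rounding of Saks and Zhou [9]. Its inner solver needs $\tilde O(K)$ samples per pair. Linear dependence on the horizon at constant relative accuracy is known for generative models [10], and related optimistic halving steps appear in [11]. Our analysis uses the leave-one-out argument of [12].

**Communication lower bounds.** Pointer chasing is the classical source of round lower bounds [13]. Hiding pointers inside set-intersection instances held by four parties is due to Assadi, Chen and Khanna [14]. We use the information method of [15], applied to intersecting inputs as in [16]. We also use a variant of the restoration of dense distributions [17], [18], which was applied to pointer chasing in [19]. Our alternating table lookups are related to [20], [21]. The main new ingredient is an MDP that runs polynomially many such lookups, stores many hidden bits per state-action pair, and retains a constant relative value gap.

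**Notation.** We write $\|\cdot\|$ for the maximum norm and $[n]=\{1,\dots,n\}$. Vector inequalities and scalar functions act entrywise, and scalars are identified with constant vectors. The base of $\log$, of entropy $\mathrm{Ent}$, and of mutual information $\mathbb I$ is two. Tildes hide powers of $\Lambda:=\log(4NH^2/(\epsilon\delta))$, where $\epsilon\in(0,H]$ is the accuracy and $\delta\in(0,1)$ is the failure probability.

## II. Distributed Planning

### A. Problem statement

An MDP has a finite state set $\mathcal S$, a total of $N$ state-action pairs, and a discount $\gamma=1-1/H$. There are $M$ learners. Each pair $(s,a)$ has a set $\mathcal M(s,a)$ of $J$ *holders*. Holder $m$ privately knows a reward $r_m(s,a)\in[0,1]$ and a distribution $P_m(\cdot|s,a)$. The target model is

$$
r(s,a)=\frac1J\sum_{m\in\mathcal M(s,a)}r_m(s,a),\qquad
P_{s,a}=\frac1J\sum_{m\in\mathcal M(s,a)}P_m(\cdot|s,a).
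$$

The states, actions, discount and holder sets form the public *layout*. Two cases are of particular interest.

**Partitioned planning.** Here $J=1$. For example, each learner knows the transitions out of its own states.

**Federated planning.** Here $J=M$, and every learner has a complete local model. The local models need not be similar. If they are empirical models with equal sample counts, the target is the pooled empirical model.

In each *round*, the controller broadcasts an arbitrary message. All learners then simultaneously upload binary strings, which may be empty. Shared randomness and local computation are free. A protocol has *bandwidth* $B\in\mathbb N$ if each learner uploads at most $B$ bits per held pair in each round. Its *cost* $C$ is the worst-case total length of all uploads.

Let $v^\pi$ be the value of policy $\pi$, and let $v^*$ be the optimal value. A protocol is *$(\epsilon,\delta)$-correct* on a layout if, for all local models, the controller outputs a deterministic policy with $v^\pi\ge v^*-\epsilon$ with probability at least $1-\delta$.

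### B. Value iteration methods

The optimal value is the fixed point of the Bellman operator

$$
(Tx)(s)=\max_a\{r(s,a)+\gamma P_{s,a}x\}.
$$

An *evaluation* at $x$ with precision $\xi$ works as follows. The controller broadcasts $x$ rounded to within $\xi/2$. Each holder computes its local one-step values at that vector and uploads them rounded to within $\xi/2$. Averaging gives a table $\tilde Q$ with

$$
|\tilde Q(s,a)-r(s,a)-\gamma P_{s,a}x|\le\xi. \tag{1}
$$

For $\|x\|\le H$, this takes $O(\log(2+H/\xi))$ bits per held pair. Distributed value iteration makes $\tilde O(H)$ evaluations.

## III. Communication-Efficient Value Iteration

CSVI advances about $K$ Bellman steps with polylogarithmically many evaluations. Fix an integer $2\le K\le2H$, and set

$$
\alpha=1-1/K,\qquad \beta=\alpha\gamma,\qquad \eta=1/(20K).
$$

For a center $u\in[0,H]^{\mathcal S}$, let $\Phi(u)$ be the fixed point of $T_ux:=\alpha Tx+(1-\alpha)u$. Call $x$ an *upper solution* for $u$ if $x\ge T_ux$.

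**Lemma 1 (proximal contraction).** *We have $\Phi(u)\in[0,H]^{\mathcal S}$. The constant vector $H$ is an upper solution, and every upper solution is at least $\Phi(u)$. Moreover,*

$$
\|\Phi(u)-v^*\|\le\Big(1+\frac{K-1}{H}\Big)^{-1}\|u-v^*\|.
$$

*Proof:* See Appendix B.

The controller approaches $\Phi(u)$ through upper solutions. Suppose that $x$ is one, with $x-\Phi(u)\le\Delta$. Its normalized slacks are

$$
c(s,a)=\frac{x(s)-\alpha(r(s,a)+\gamma P_{s,a}x)-(1-\alpha)u(s)}{\Delta}\ge0.
$$

One evaluation with precision $\eta\Delta/2$ gives

$$
\tilde c(s,a)=\max\Big\{0,\frac{x(s)-\alpha\tilde Q(s,a)-(1-\alpha)u(s)}{\Delta}-\frac\eta2\Big\},
$$

so that $c-\eta\le\tilde c\le c$.

The correction to $x$ is computed from samples. In a *batch* of size $n$, every holder of every pair supplies $n/J$ independent samples from its local distribution. If $s_1,\dots,s_n$ are the samples for $(s,a)$, define

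$$
\hat E_{s,a}(y)=-8\ln\Big(\frac1n\sum_{i=1}^n e^{-y(s_i)/8}\Big)
$$

and

$$
(\mathcal Gy)(s)=\operatorname{clip}_{[0,1]}\min_a\{\tilde c(s,a)+\beta\hat E_{s,a}(y)-3\eta\}. \tag{2}
$$

The map $\hat E_{s,a}$ is monotone and commutes with adding constants. Hence $\mathcal G$ is a monotone $\beta$-contraction. With $\hat y$ its fixed point, the *refinement* of $x$ is

$$
x^+=x-\Delta\hat y. \tag{3}
$$

**Lemma 2 (halving).** *Fix $u,x,\Delta$ independently of the batch, where $x$ is an upper solution with $x-\Phi(u)\le\Delta$. Let $\delta'\in(0,1)$ and $n\ge2880K\ln(50NK/\delta')$. With probability at least $1-\delta'$, the vector $x^+$ is an upper solution with $x^+-\Phi(u)\le\Delta/2$.*

*Proof:* See Appendix C.

The same batches serve every center. The remaining parameters are

$$
\kappa=\frac{\epsilon}{16H^2},\qquad
t_0=\Big\lceil\Big(1+\frac{H}{K-1}\Big)\ln\frac{8H^2}{\epsilon}\Big\rceil,
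$$

$$
I=\Big\lceil\log\frac{2Nt_0H}{\delta\kappa}\Big\rceil,\qquad
n=J\Big\lceil\frac{2880K}{J}\ln\frac{100NKt_0I}{\delta}\Big\rceil.
$$

**Algorithm 1: CSVI for distributed planning**

1. The learners upload $I$ independent batches of size $n$. Set $u_0=0$.
2. For $t=0,\dots,t_0-1$:
   - Set $x=H$.
   - For $i=1,\dots,I$, evaluate at $x$ and apply (3), using center $u_t$, batch $i$, and $\Delta=H2^{1-i}$.
   - Draw $\omega_t$ uniformly from $[0,1)$, and set $u_{t+1}=\operatorname{clip}_{[0,H]}(\kappa\lfloor x/\kappa+\omega_t\rfloor)$.
3. Evaluate at $u_{t_0}$ with precision $\epsilon/(4H)$. Output $u_{t_0}$ and a policy that is greedy for $\tilde Q$.

**Remark 1 (the exponential mean).** An ordinary sample mean has error of order $n^{-1/2}$, which suggests $K^2$ samples. The mean $\hat E$ exceeds the true mean by only $\tilde O(1/n)$. Its downward bias is proportional to a variance, and this costs only a constant fraction of the progress.

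**Remark 2 (rounding).** The centers could depend on the cache, which would invalidate Lemma 2. With high probability, random rounding makes them equal to a sequence that is independent of the cache.

## IV. Main Results

We begin with the guarantee for CSVI.

**Theorem 1 (complexity of CSVI).** *On every layout, Algorithm 1 is $(\epsilon,\delta)$-correct, and on the same event $\|u_{t_0}-v^*\|\le\epsilon$. It uses one sampling round with $O((1+K/J)\Lambda^3)$ bits per held pair. It then uses $O((H/K)\Lambda^2)$ evaluation rounds, each with $O(\Lambda)$ uploaded bits per held pair and $O(|\mathcal S|\Lambda)$ broadcast bits.*

*Proof:* See Appendix D.

Thus about $R$ rounds suffice with a cache of $\tilde O(NH/R+NJ)$ bits. The first term cannot be avoided.

**Theorem 2 (communication lower bound).** *There are absolute constants $c_0,H_0>0$ with the following property. Let $H\ge H_0$, $M\ge4$, $1\le J\le M$, and $1\le R\le H/\log^5H$. There is a layout with $N\le M2^{O(\log^3H)}$ and $N\le3|\mathcal S|$ on which every $(H/25,1/3)$-correct protocol with $R$ rounds has cost*

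$$
C\ge\frac{c_0NH}{R\log^{11}H}. \tag{4}
$$

*The bound also holds on layouts with arbitrarily large $N$, and for protocols that estimate $v^*$ to within $H/25$ instead of finding a policy.*

*Proof:* See Section V and Appendix I.

These theorems answer the question of Section I.

**Corollary 1 (round complexity).** *Every layout admits an $(\epsilon,\delta)$-correct protocol with bandwidth $B$ and*

$$
O\Big(\Big(1+\sqrt{\tfrac{H}{JB}}\Big)\Lambda^3\Big)
$$

*rounds. Conversely, for $M\ge4$, $1\le J\le M$ and sufficiently large $H$, some layout with $N\le M2^{O(\log^3H)}$ requires more than $\sqrt{H/(JB)}/\log^6H$ rounds, for every $\epsilon\le H/25$ and $\delta\le1/3$.*

*Proof:* See Appendix J.

The total cost is also determined. Suppose that $R$ is at least a sufficiently large multiple of $\Lambda^2$ and at most $\sqrt{H/J}$. Taking $K=\Theta(H\Lambda^2/R)$ in Theorem 1 gives at most $R$ rounds and cost $\tilde O(NH/R)$, which matches (4).

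## V. Hard Instances

Fix $H,R,M,J$ as in Theorem 2, and set

$$
d=\lceil8\ln(100H)\rceil,\qquad w=\lceil4(d+1)(d+12)\log H\rceil,\qquad h=\lceil8\ln H\rceil,
$$

$$
L=(2R+1)w,\qquad k=\Big\lfloor\frac{H}{10^5Lh}\Big\rfloor,\qquad G=\Big\lfloor\frac{2^w}{H^9}\Big\rfloor,\qquad D=Gk.
$$

Let $\nu\ge MH2^w$ be an integer. Throughout, $H$ is sufficiently large. In particular, $Lh=O(H/\log H)$, $k\ge1$, and $D\ge H^{10}$.

**Hidden tables.** There are two tables, called *odd* and *even*. Each has $G$ groups of $k$ entries. Every entry $e$ has *slots* $p\in\{0,1\}\times[\nu]$, and each slot carries two bits $X_{e,p},Y_{e,p}$.

Independently draw a uniform planted slot $\theta_e$ for every entry and fair bits $Z_{e,p},O_{e,p}$ for every slot. Set

$$
(X_{e,p},Y_{e,p})=
\begin{cases}
(1,1),&p=\theta_e,\\
(Z_{e,p},0),&p\ne\theta_e,\ O_{e,p}=0,\\
(0,Z_{e,p}),&p\ne\theta_e,\ O_{e,p}=1.
\end{cases}
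$$

The *hidden bit* $b_e$ is the first component of $\theta_e$. Write $b$ for the vector of all $2D$ hidden bits.

**Hidden path.** A *node* is a pair $(\ell,z)$ with layer $0\le\ell\le L$ and $z\in\{0,1\}^w$. It is *inner* if $\ell<L$. Window $j\in[2R+1]$ consists of layers $(j-1)w,\dots,jw-1$ and uses the table with the parity of $j$.

Each inner node $x$ receives a uniform address $e(x)$ in its table and a fair mask bit $\mu(x)$. Let $g(x)$ be the group containing $e(x)$. We call $x$ a *member* of that group. Also draw a uniform root $x_0$ in layer $0$. All these choices are independent. They form the *wiring*, which is public.

For $x=(\ell,z)$ and $\sigma\in\{0,1\}$, define

$$
\operatorname{succ}(x,\sigma)=\big(\ell+1,(z_2,\dots,z_w,\sigma\oplus\mu(x))\big).
$$

The successor with $\sigma=b_{e(x)}$ is *true*, and the other is *false*. Following true successors gives the path $x_0,x_1,\dots,x_L$.

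**Transitions.** We first define a kernel $P^\circ$ that traverses this path backward. The root is absorbing and has reward one. All other rewards are zero. There is an absorbing *dead* state, to which all other layer-$0$ nodes move.

- A *start* state has a deterministic action to each layer-$L$ node.
- A node $y$ in a positive layer has an action for each of the two pairs $(x,\sigma)$ with $\operatorname{succ}(x,\sigma)=y$. This action moves to $x$ with probability $1/2$. Otherwise it enters the *tester* $(g(x),\sigma)$ at hub $h$.
- An *entry state* $e$ has an action for every inner node $x$. The action moves to $x$ if $e(x)=e$, and to the dead state otherwise.

Each tester $(g,\sigma)$ has its own copies of the following states for every level $\lambda\in[h]$. Hub $0$ means the dead state.

- *Hub* $\lambda$ has actions $i\in[\nu]$. Action $i$ moves to $(\lambda,i,X)$ or $(\lambda,i,Y)$ with equal probability.
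- State $(\lambda,i,X)$ has one action. For each $e\in g$, it moves to the *offer* $(\lambda,e)$ with probability $X_{e,(\sigma,i)}/(4k)$. It *drops* to hub $\lambda-1$ with probability $3/(16k)$, and otherwise returns to hub $\lambda$. State $(\lambda,i,Y)$ does the same with the $Y$ bits.
- Offer $(\lambda,e)$ has two actions. *Reject* returns to hub $\lambda$. *Accept* exits to entry state $e$ with probability $1/(8h)$, and otherwise moves to hub $\min\{\lambda+1,h\}$.

**Local models.** Form four disjoint teams of $\lfloor M/4\rfloor$ learners. Teams 1 and 2 know the $X$ and $Y$ bits of the odd table, respectively. Teams 3 and 4 know those of the even table. Each row of $P^\circ$ depends on the bits of at most one team. Assign it to that team, and assign public rows to team 1.

Let $J'=\min\{J,\lfloor M/4\rfloor\}\ge J/7$. A row at state $s$ is held by $J'$ fixed members of its team, each with local distribution

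$$
\frac{J}{8J'}P^\circ_{s,a}+\Big(1-\frac{J}{8J'}\Big)\mathbf 1_s.
$$

Here $\mathbf 1_s$ is the point mass at $s$. The other $J-J'$ holders have distribution $\mathbf 1_s$. Thus

$$
P_{s,a}=\tfrac18P^\circ_{s,a}+\tfrac78\mathbf 1_s. \tag{5}
$$

The layout is independent of the wiring and the tables.

In a tester, a planted slot produces offers of its entry faster than drops occur. Any other slot produces them more slowly. The levels turn this difference into an almost lossless test.

**Lemma 3 (tester).** *Enter tester $(g,\sigma)$ at hub $h$ under $P^\circ$, and let $e\in g$.*

*i) If $b_e=\sigma$, some policy exits to $e$ with probability at least $1-(1+8h)(3/4)^h$. It leaves the tester within $96kh$ steps in expectation.*

*ii) If $b_e\ne\sigma$, every policy leaves the tester through $e$ with probability at most $3/4$.*

*Proof:* See Appendix E.

Random wiring prevents partially successful false moves from reinforcing one another.

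**Lemma 4 (value gap).** *With probability at least $0.99$, the start state and $x_L$ have optimal values at least $0.98H$, while every other layer-$L$ node has optimal value at most $0.885H$.*

*Proof:* See Appendix F.

It remains to show that $x_L$ is hard to identify. Let $\Pi$ be the transcript of all uploads.

**Lemma 5 (information about the tables).** *For every fixed wiring and choice of protocol coins, an $R$-round protocol of cost $C$ satisfies*

$$
\mathbb I(b;\Pi)\le I_0:=96(2C+MR)/\nu.
$$

*Proof:* See Appendix G.

**Lemma 6 (unpredictability).** *For such a protocol, any guess of $x_L$ based on the transcript, wiring and coins is correct with probability at most*

$$
0.04+32w(L+wI_0)/D.
$$

*Proof:* See Appendix H.

## VI. Conclusions

We determined the worst-case round complexity of distributed planning with at least four learners. It is $\tilde\Theta(1+\sqrt{H/(JB)})$, and caching sampled transitions attains it.

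The lower bound uses worst-case local models of quasi-polynomial size in $H$. We do not know whether it holds with only polylogarithmic losses for polynomial-size models, or for two or three learners. The minimum number of bits when rounds are unlimited also remains open.

## Appendix

### A. Preliminary lemmas

For distributions $\mathsf P,\mathsf Q$, let $\mathrm{he}^2(\mathsf P,\mathsf Q)=1-\sum_z\sqrt{\mathsf P(z)\mathsf Q(z)}$. The Hellinger distance $\mathrm{he}$ is a metric, and its square is jointly convex.

**Lemma 7 (standard inequalities).**

*i) (Bernstein [22].) Let $W_1,\dots,W_n$ be independent, with $|W_i-\mathbb EW_i|\le a$ and average variance at most $V$. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2V\iota/n}+2a\iota/(3n)$ of its expectation.*

*ii) (Bounded differences [22].) Suppose that changing one of $n$ independent arguments changes $f$ by at most $a$. Then $\mathbb P(f\ge\mathbb Ef+t)\le\exp(-2t^2/(na^2))$.*

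*iii) If $Z$ is a fair bit and $\Pi$ has conditional laws $\mathsf P_0,\mathsf P_1$, then*

$$
\mathrm{he}^2(\mathsf P_0,\mathsf P_1)\le\mathbb I(Z;\Pi)\le3\,\mathrm{he}^2(\mathsf P_0,\mathsf P_1).
$$

The lower bound in iii) is Lin's inequality, as used in [15]. For the upper bound, bounding relative entropy by $\chi^2$-divergence gives

$$
(\ln2)\,\mathbb I(Z;\Pi)\le\frac12\sum\frac{(\mathsf P_0-\mathsf P_1)^2}{\mathsf P_0+\mathsf P_1}\le2\,\mathrm{he}^2(\mathsf P_0,\mathsf P_1).
$$

**Lemma 8 (exponential mean).** *Fix $(s,a)$ and $y\in[0,1]^{\mathcal S}$. If $n\ge2880K\iota$, then with probability at least $1-2e^{-\iota}$,*

$$
P_{s,a}y-\tfrac14\operatorname{Var}_{P_{s,a}}(y)-\eta\le\hat E_{s,a}(y)\le P_{s,a}y+\eta.
$$

*Proof:* Put $\bar y=P_{s,a}y$, $V=\operatorname{Var}_{P_{s,a}}(y)/64$, and $W_i=\exp(-(y(s_i)-\bar y)/8)$. The samples are independent, and the average of their laws is $P_{s,a}$. For $|z|\le1$,

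$$
1+z+z^2/3\le e^z\le1+z+z^2,\qquad |e^z-1|\le2|z|.
$$

Hence the average $\bar W$ satisfies $1+V/3\le\mathbb E\bar W\le1+V$. The average variance of the $W_i$ is at most $4V$, and $|W_i-\mathbb EW_i|\le1/2$. With the stated probability, Bernstein's inequality gives

$$
|\bar W-\mathbb E\bar W|\le\sqrt{8V\iota/n}+\iota/n\le V/3+7\iota/n\le V/3+\eta/16.
$$

Thus $1-\eta/16\le\bar W\le1+4V/3+\eta/16$. The claim follows from $\hat E_{s,a}(y)=\bar y-8\ln\bar W$. ∎

### B. Proof of Lemma 1

The operator $T_u$ is a monotone $\beta$-contraction that maps $[0,H]^{\mathcal S}$ into itself. So $\Phi(u)$ lies in this cube, and $T_uH\le H$. If $x\ge T_ux$, the iterates of $T_u$ decrease from $x$ to $\Phi(u)$. Finally, since $Tv^*=v^*$,

$$
\|\Phi(u)-v^*\|\le\beta\|\Phi(u)-v^*\|+(1-\alpha)\|u-v^*\|.
$$

Rearrange and use $(1-\alpha)/(1-\beta)=(1+(K-1)/H)^{-1}$. ∎

### C. Proof of Lemma 2

By the definition of the slacks, $x-\Delta y$ is an upper solution exactly when

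$$
y(s)\le c(s,a)+\beta P_{s,a}y\quad\text{for all }(s,a). \tag{6}
$$

In particular, $y^*=(x-\Phi(u))/\Delta\in[0,1]^{\mathcal S}$ satisfies (6). Define $\psi(t)=t/2+t^2/4$ and $f=\psi(y^*)$.

For $s\in\mathcal S$ and $z\in[0,1]$, replace coordinate $s$ of $\mathcal G$ by the constant $z$. Let $\hat y^{s,z}$ be the fixed point of the resulting contraction. It is independent of the samples for pairs at $s$. Uniqueness and contraction give

$$
\hat y=\hat y^{s,\hat y(s)},\qquad \|\hat y^{s,z}-\hat y^{s,z'}\|\le|z-z'|.
$$

At every pair $(s,a)$, apply Lemma 8 to $f$ and to each $\hat y^{s,z}$ with $z\in\{0,\eta,\dots,1\}$. Take $\iota=\ln(50NK/\delta')$. All $(20K+2)N$ conclusions hold with probability at least $1-\delta'$. Assume that they do.

*The refinement is an upper solution.* Choose a grid point $z$ within $\eta$ of $\hat y(s)$. Both $\hat E_{s,a}$ and $P_{s,a}$ are $1$-Lipschitz, so $\hat E_{s,a}(\hat y)\le P_{s,a}\hat y+3\eta$. By (2),

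$$
\hat y(s)\le\max\{0,c(s,a)+\beta P_{s,a}\hat y\}=c(s,a)+\beta P_{s,a}\hat y.
$$

This is (6).

*The gap halves.* On $[0,1]$, the function $\psi$ is increasing, convex and $1$-Lipschitz, with $\psi(0)=0$. Under $P_{s,a}$, we have $\operatorname{Var}(f)\le\operatorname{Var}(y^*)$ and

$$
P_{s,a}f=\psi(P_{s,a}y^*)+\tfrac14\operatorname{Var}(y^*).
$$

Lemma 8 therefore gives $\hat E_{s,a}(f)\ge\psi(P_{s,a}y^*)-\eta$. Also, by convexity and (6),

$$
c(s,a)+\beta\psi(P_{s,a}y^*)\ge c(s,a)+\psi(\beta P_{s,a}y^*)\ge f(s).
$$

Together with $\tilde c\ge c-\eta$, these inequalities imply $\mathcal Gf\ge f-5\eta$.

Let $\zeta=\max\{0,\max_s(f(s)-\hat y(s))\}$. Then

$$
\hat y=\mathcal G\hat y\ge\mathcal G(f-\zeta)\ge f-5\eta-\beta\zeta.
$$

Hence $\zeta\le5\eta/(1-\beta)\le5\eta K=1/4$. Since $t-\psi(t)\le1/4$ on $[0,1]$, we conclude that $y^*-\hat y\le1/2$. ∎

### D. Proof of Theorem 1

Define ideal centers by $\bar u_0=0$ and

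$$
\bar u_{t+1}=\operatorname{clip}_{[0,H]}\big(\kappa\lfloor\Phi(\bar u_t)/\kappa+\omega_t\rfloor\big).
$$

They are independent of the batches. For each $t$, consider the inner loop run with center $\bar u_t$. Given the shifts, the input to refinement $i$ depends only on batches before $i$. Apply Lemma 2 with $\delta'=\delta/(2t_0I)$ and take a union bound. With probability at least $1-\delta/2$, every such loop returns a vector $x$ with

$$
0\le x-\Phi(\bar u_t)\le H2^{-I}.
$$

The shift $\omega_t$ is independent of $\bar u_t$. At any state, the probability that the rounding map is nonconstant on this interval is at most $H2^{-I}/\kappa$. A union bound over states and $t$ gives probability at most $\delta/2$. Outside these two failure events, induction yields $u_t=\bar u_t$ for all $t$.

Let $\vartheta=(1+(K-1)/H)^{-1}$, so that $1/(1-\vartheta)=1+H/(K-1)\le2H$. Rounding changes each coordinate by at most $\kappa$. Lemma 1 gives

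$$
\|\bar u_{t_0}-v^*\|\le\vartheta^{t_0}H+2H\kappa\le\epsilon/(4H).
$$

By (1), the final table is within $\epsilon/(2H)$ of the optimal action values $Q^*$. Its greedy policy satisfies $Q^*(s,\pi(s))\ge v^*(s)-\epsilon/H$. Summing these losses with discounting gives $v^\pi\ge v^*-\epsilon$.

For the communication bounds, $I=O(\Lambda)$, $t_0=O((H/K)\Lambda)$, and $n/J=O(1+K\Lambda/J)$. Every sample and every rounded number takes $O(\Lambda)$ bits. There are $t_0I+1$ evaluations. ∎

### E. Proof of Lemma 3

Call each hub visit a *trial*. A trial takes at most three steps. Whatever the action, it produces a drop with probability $3/(16k)$. Under action $i$, it offers $e$ with probability

$$
(X_{e,(\sigma,i)}+Y_{e,(\sigma,i)})/(8k).
$$

The expected number of trials is finite, because $h$ consecutive drops end the visit. Every acceptance exits with probability $1/(8h)$. Thus the expected number of acceptances is at most $8h$.

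*Part i).* Always choose the action $i$ with $\theta_e=(\sigma,i)$, and accept exactly the offers of $e$. A trial is accepted with probability $4/(16k)$. The expected number of trials is therefore at most $32kh$, which proves the time bound.

Give hub $\lambda$ potential $(3/4)^\lambda$, including $\lambda=0$, and give an exit potential zero. Below level $h$, the expected potential does not increase, since

$$
\tfrac47\cdot\tfrac34+\tfrac37\cdot\tfrac43=1.
$$

Capping the level at $h$ adds at most $(3/4)^h$ per acceptance. The dead state has potential one, so it is reached with probability at most $(1+8h)(3/4)^h$.

*Part ii).* Every trial offers $e$ with probability at most $2/(16k)$. So the expected number of offers of $e$ is at most $2/3$ of the expected number of drops. The number of drops is at most $h$ plus the number of acceptances. The probability of exiting to $e$ is therefore at most

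$$
\frac1{8h}\cdot\frac23\cdot(h+8h)=\frac34.\qquad∎
$$

### F. Proof of Lemma 4

Put $V=v^*/H$ and $\gamma'=\gamma/(8-7\gamma)$. By (5), $V(x_0)=1$ and $V(s)=\gamma'\max_aP^\circ_{s,a}V$ at every other state. Thus $V$ is the maximum of $\mathbb E[(\gamma')^\tau]$ over all policies under $P^\circ$, where $\tau$ is the hitting time of the root. Also $1/H\le1-\gamma'\le8/H$.

*Step 1: the true endpoint.* Follow the true path backward. On entering a tester from $x_{\ell+1}$, use Lemma 3 i) with entry $e(x_\ell)$, and then move to $x_\ell$. The expected time until the root or the dead state is reached is at most $1+L(2+96kh)\le100Lkh$. Hence both the start state and $x_L$ have

$$
V\ge1-L(1+8h)(3/4)^h-800Lkh/H\ge0.98.
$$

*Step 2: separation.* Form a directed graph on the nodes. Each inner node $x$ has an edge of length zero to its true successor. It also has edges of length one to both successors of every member of $g(x)$. Let $\operatorname{dist}(x)$ be the distance from the root. The nodes at distance zero are exactly those on the true path.

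Call $x$ *active* if $\operatorname{dist}(x)<d$. We show that, with probability at least $0.99$,

$$
\text{every group has at most one active member.} \tag{7}
$$

The size of a group's member set is binomial, with mean at most $2LH^9\le H^{10}/6$. By a Chernoff bound, all these sizes are at most $H^{10}$ except with probability $2G\cdot2^{-H^{10}}$.

Because of the masks, the true-successor map is independent of the addresses. Condition on this map, on the root, and on sizes satisfying the bound. For each table, the assignment of nodes to groups is then uniform subject to those sizes.

Let $\operatorname{Desc}(y)$ contain the nodes reached from $y$ by one or more successor steps, at most $d$ of them false. These sets are now fixed, and

$$
|\operatorname{Desc}(y)|\le L(L+1)^d\le H^{d+1}.
$$

Start with $U_0=\{x_0\}\cup\operatorname{Desc}(x_0)$. For $i=0,\dots,d-1$, process each unprocessed inner node $x\in U_i$ by revealing its group and then the other members, one at a time. Call those other members *drawn*. Stop if a node to be processed was drawn earlier. Form $U_{i+1}$ by adding $\operatorname{Desc}(y)$ to $U_i$ for every drawn $y$.

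We have $|U_0|\le H^{d+2}$ and $|U_{i+1}|\le H^{d+12}|U_i|$. So at most $A:=H^{(d+1)(d+12)}$ nodes are processed or drawn, where $A^4\le2^w$. Each draw is uniform among the unrevealed nodes of its table. It therefore takes any given value with conditional probability at most $2^{1-w}$.

There are at most $L2^wH^{d+1}\le A2^w$ ordered pairs $(y,y')$ with $y\in\operatorname{Desc}(y')$. Consequently, the probability that a drawn node lies in $U_0$, or descends from another drawn node, is at most

$$
A^22^{1-w}+A^2\cdot A2^w\cdot2^{2-2w}\le6/A.
$$

Suppose that neither event occurs. Then the exploration does not stop early, and no drawn node lies in $U_d$.

Every node at distance at most $i\le d$ belongs to $U_i$. To see this, take a shortest path to it. If the path uses only ordinary successor steps, the node lies in $U_0$. Otherwise, consider its last edge from a node $x$ to a successor of a different member $y$ of $g(x)$. By induction, $x\in U_{i-1}$. Hence $y$ was drawn, and the endpoint lies in $\operatorname{Desc}(y)\subseteq U_i$.

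Thus every active inner node is processed, and none is drawn. This proves (7) with the required probability.

*Step 3: the false endpoints.* Assume (7). Set

$$
\rho=7/8,\qquad \phi(x)=\rho^{\min\{\operatorname{dist}(x),d\}},\qquad
\zeta=\max\{0,\max_x(V(x)-\phi(x))\},
$$

where $x$ ranges over nodes. Consider an action $(y,\sigma)$ at a node $z$. The next node visited, if there is one, is a member of $g(y)$. We bound its expected $\phi$-value under any policy, counting zero if no node is visited.

- If the group has no active member, the expectation is at most $\rho^d$.
- If its active member is $x=y$ and $\sigma=b_{e(x)}$, the expectation is at most $\phi(x)\le\phi(z)$.
- Otherwise, let $x$ be its active member. If $x\ne y$, the next node is $x$ with probability at most $1/2$. If $x=y$, Lemma 3 ii) bounds that probability by $1/2+3/8=\rho$. Since $\operatorname{dist}(z)\le\operatorname{dist}(x)+1$, the expectation is at most $\rho\phi(x)+\rho^d\le\phi(z)+\rho^d$.

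Thus $V(z)\le\gamma'(\phi(z)+\rho^d+\zeta)$ in positive layers. In layer zero, $V\le\phi$. It follows that

$$
\zeta\le\rho^d/(1-\gamma')\le H\rho^d\le0.01.
$$

Every layer-$L$ node other than $x_L$ has $\phi\le7/8$, and hence $V\le0.885$. ∎

### G. Proof of Lemma 5

Prefix each uploaded bit with a one, and end each upload with a zero. This encodes the transcript by a prefix-free string of length at most $2C+MR$. Hence $\mathrm{Ent}(\Pi)\le2C+MR$. The $Z$ bits are independent given $(O,\theta)$, so

$$
\sum_{e,p}\mathbb I(Z_{e,p};\Pi\mid O,\theta)\le2C+MR. \tag{8}
$$

Fix an entry $e$ and the other planted slots $\theta_{-e}$. Let $\mathsf P^p$ be the transcript law when $\theta_e=p$. For $p'\ne p$, let $\mathsf P^{p,p'}$ be the law when both slots are set to $(1,1)$. These inputs also define valid MDPs on the same layout. Under the fixed $\theta_{-e}$, put

$$
\iota(p',p)=\mathbb I(Z_{e,p'};\Pi\mid O,\theta_e=p).
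$$

Condition on $\theta_e=p$ and on all $O$ bits except $O_{e,p'}$. Let $\mathsf P_{xy}$ be the transcript law when slot $p'$ is set to $(x,y)$. The remaining $X$ bits are independent of the remaining $Y$ bits, and no learner sees both kinds. Therefore $\mathsf P_{xy}(\pi)=f_x(\pi)f'_y(\pi)$ for some nonnegative functions $f_x,f'_y$. This gives the cut-and-paste identity

$$
\mathrm{he}(\mathsf P_{00},\mathsf P_{11})=\mathrm{he}(\mathsf P_{10},\mathsf P_{01}).
$$

Let $W=\mathrm{he}^2(\mathsf P_{00},\mathsf P_{10})+\mathrm{he}^2(\mathsf P_{00},\mathsf P_{01})$. The triangle inequality gives $\mathrm{he}^2(\mathsf P_{00},\mathsf P_{11})\le2W$.

The law with slot $p'$ unplanted is $\bar{\mathsf P}=\frac12\mathsf P_{00}+\frac14\mathsf P_{10}+\frac14\mathsf P_{01}$. By convexity, $\mathrm{he}^2(\bar{\mathsf P},\mathsf P_{00})\le W/4$. Thus

$$
\mathrm{he}^2(\bar{\mathsf P},\mathsf P_{11})\le(\sqrt2+\tfrac12)^2W\le4W.
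$$

Lemma 7 iii) gives $\mathbb EW\le2\iota(p',p)$. Averaging over the conditioned $O$ bits yields $\mathrm{he}^2(\mathsf P^p,\mathsf P^{p,p'})\le8\iota(p',p)$. Since $\mathsf P^{p,p'}=\mathsf P^{p',p}$,

$$
\mathrm{he}^2(\mathsf P^p,\mathsf P^{p'})\le16\big(\iota(p',p)+\iota(p,p')\big).
$$

Average over $p\in\{0\}\times[\nu]$, $p'\in\{1\}\times[\nu]$, and $\theta_{-e}$. Convexity and Lemma 7 iii) give

$$
\mathbb I(b_e;\Pi\mid\theta_{-e})
\le\frac{48}{\nu^2}\,\mathbb E\sum_{p\ne p'}\iota(p',p)
\le\frac{96}{\nu}\sum_{p'}\mathbb I(Z_{e,p'};\Pi\mid O,\theta).
$$

The planted slots are independent, so $\mathbb I(b;\Pi)\le\sum_e\mathbb I(b_e;\Pi\mid\theta_{-e})$. Now apply (8). ∎

### H. Proof of Lemma 6

Let $q=\lceil\log(1000(2R+1))\rceil$. Call a set $F$ of entries of one table *small* if $|F|\le D/(32w)$.

*Step 1: most paths use fresh entries.* Fix a window and a node $x$ in its first layer. A label string $\sigma\in\{0,1\}^w$ determines a path through the window by repeated use of $\operatorname{succ}$. The map from label strings to endpoints is a bijection.

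A step is *stale* if the address of its source lies in $F$ or appeared earlier on this path. Call $x$ *$F$-good* if at most a $4^{-q}$ fraction of label strings have at least $q$ stale steps. We claim that, with probability at least $0.99$,

$$
\text{for every window and small }F,\text{ at most a }2\cdot4^{-q}\text{ fraction of starts are not }F\text{-good.} \tag{9}
$$

For a fixed window and $F$, let $f$ be the fraction of all paths, over all starts, with at least $q$ stale steps. It depends only on the addresses. On a fixed path, each step is stale with conditional probability at most $(|F|+w)/D\le1/(16w)$. Hence

$$
\mathbb Ef\le\binom wq(16w)^{-q}\le16^{-q}.
$$

Each of the $w2^w$ addresses affects only a $2^{-w}$ fraction of paths. Also $256^q\le H^8$ and $wk\le H$, so $2^w\ge w256^qD$. Bounded differences give

$$
\mathbb P(f>2\cdot16^{-q})\le\exp(-2\cdot256^{-q}2^w/w)\le e^{-2D}.
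$$

A union bound over at most $(2R+1)2^D$ choices, followed by Markov's inequality over the starts, proves (9).

*Step 2: one window.* Call a distribution of a table's hidden bits *$F$-dense* if

$$
\mathbb P(b_E=z)\le8\cdot2^{-|E|}
$$

for every set $E$ of at most $w$ entries outside $F$ and every assignment $z$. Suppose that this holds and that $x$ is $F$-good.

A label prefix of length $i$ with at most $q$ stale steps prescribes at least $i-q$ distinct bits outside $F$. It agrees with the true labels with probability at most $8\cdot2^{q-i}$.

Sum this bound over the minimal prefixes with $q$ stale steps. Their weights $2^{-i}$ total at most $4^{-q}$. Then sum over the complete strings with fewer than $q$ stale steps that end in a given set $U$. For $|U|\le2\cdot4^{-q}2^w$, we obtain

$$
\mathbb P(\text{the true endpoint from }x\text{ lies in }U)
\le8\cdot2^q(4^{-q}+|U|2^{-w})\le24\cdot2^{-q}. \tag{10}
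$$

*Step 3: an observer.* Fix the wiring and the protocol coins. An observer maintains sets $F_{\rm odd},F_{\rm even}$ of entries whose hidden bits it knows. Both are initially empty. In stage $j=1,\dots,2R+1$, it works on the table with the parity of $j$ and the corresponding set $F$.

1. It reveals the bits read by the true path in window $j$, one at a time, and adds their entries to $F$.
2. If $j\le2R$, it reads uploads from round $\lceil j/2\rceil$. For odd $j$ these are the uploads of teams 1 and 2. For even $j$ they are all the others.
3. While the table's posterior is not $F$-dense, it takes the first violating pair $(E,z)$ in a fixed order and learns whether $b_E=z$. If so, it adds $E$ to $F$.

The tests terminate, because a success enlarges $F$ and a failure shrinks the support.

Each observation is a function of the preceding history and the inputs belonging to one table. Therefore the inputs of the two tables remain conditionally independent, and a stage does not change the other table's posterior. Both posteriors are consequently dense, for their respective sets, at the beginning of every stage.

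Let $\mathcal H$ denote the realized history, and define

$$
\Psi=2D-|F_{\rm odd}|-|F_{\rm even}|-\mathrm{Ent}(b\mid\mathcal H).
$$

This potential is initially zero and is always nonnegative. Revealing one bit does not increase it in expectation. A test with success probability $p>8\cdot2^{-|E|}$ changes it in expectation by

$$
\mathrm{Ent}(\operatorname{Bernoulli}(p))-p|E|
\le p\big(\log(1/p)+1/\ln2-|E|\big)\le-p.
$$

Let $\Pi_j$ be the uploads read in stage $j$. Reading them increases the potential in expectation by $\mathbb I(b;\Pi_j\mid\Pi_{<j},W_j)$, where $W_j$ collects the additional observations so far. Since $W_j$ is a function of $(b,\Pi_{<j})$, this is at most $\mathbb I(b;\Pi_j\mid\Pi_{<j})$.

These increases sum to at most $I_0$ by Lemma 5. Hence the expected number of successful tests is at most $I_0$, and the final sets satisfy

$$
\mathbb E(|F_{\rm odd}|+|F_{\rm even}|)\le L+wI_0.
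$$

Both sets therefore stay small except with probability $32w(L+wI_0)/D$.

*Step 4: the final guess.* Suppose that (9) holds. Call a stage *regular* if, at its beginning, the true start of its window is good for that table's current set. The root is uniform and independent of the addresses, so the first stage is irregular with probability at most $2\cdot4^{-q}$.

Condition on the history at the beginning of a regular stage $j\le2R$ with both sets small. The other table's set does not change during this stage. Thus the starts that would make stage $j+1$ irregular form a fixed set. By (9) and (10), the true path reaches this set with probability at most $24\cdot2^{-q}$.

At the beginning of stage $2R+1$, the protocol's guess is already determined. If this stage is regular, (10) applied to a singleton bounds its success probability by $24\cdot2^{-q}$.

The total success probability is at most

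$$
0.01+2\cdot4^{-q}+24(2R+1)2^{-q}+32w(L+wI_0)/D.
$$

The first three terms sum to less than $0.04$. ∎

### I. Proof of Theorem 2

On the event of Lemma 4, an $(H/25)$-optimal policy chooses $x_L$ at the start state. An estimate of $v^*$ to within $H/25$ also identifies $x_L$, as the layer-$L$ node with the largest estimate. A correct protocol therefore guesses $x_L$ with probability at least $2/3-0.01$.

Since $32wL/D\le0.1$, Lemma 6 implies $I_0\ge D/(64w^2)$. By the definition of $I_0$,

$$
2C+MR\ge\frac{\nu D}{6144w^2}.
$$

As $MR\le\nu$ and $D/w^2$ is large, this gives $C\ge\nu Gk/(20000w^2)$.

There are $4G$ testers, each with $h(3\nu+2k)\le5h\nu$ state-action pairs. The entry states have $2DL2^w\le G\nu$ pairs. All remaining states have at most $(2L+3)2^w\le\nu$ pairs. Thus $N\le22Gh\nu$, while $|\mathcal S|\ge8Gh\nu$.

Using $k\ge H/(2\cdot10^5Lh)$ and $L\le3Rw$, we conclude that

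$$
C=\Omega\Big(\frac{Nk}{hw^2}\Big)
=\Omega\Big(\frac{NH}{Rh^2w^3}\Big)
=\Omega\Big(\frac{NH}{R\log^{11}H}\Big).
$$

Taking $\nu=\lceil MH2^w\rceil$ gives the stated size. Larger $\nu$ gives arbitrarily large layouts. ∎

### J. Proof of Corollary 1

Run Algorithm 1 with $K=\lfloor2\sqrt{H\min\{JB,H\}}\rfloor$, and split each upload into pieces of $B$ bits per held pair. By Theorem 1, the number of rounds is

$$
O\Big(\Big(1+\frac{K}{JB}+\frac HK\Big)\Lambda^3\Big)
=O\Big(\Big(1+\sqrt{\tfrac{H}{JB}}\Big)\Lambda^3\Big).
$$

For the converse, let $R=\lfloor\sqrt{H/(JB)}/\log^6H\rfloor$. If $R\ge1$, a protocol with at most $R$ rounds has cost

$$
C\le RBJN\le\frac{NH}{R\log^{12}H}.
$$

For large $H$, this contradicts (4) on the layout of Theorem 2. If $R=0$, the one-round case of Theorem 2 shows that some communication is necessary. ∎
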